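\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newcommand{\nats}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\F}{\mathop{\mathbf{F}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}}\nolimits}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\widehat{\mathbf{C}}}
\newcommand{\ltl}{\mathrm{LTL}}
\newcommand{\ckl}{\mathrm{CKL}}
\newcommand{\sohyltl}{\mathrm{Hyper^2LTL}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\usys}{\mathfrak{U}}
\newcommand{\traces}{\mathrm{Tr}}
\newcommand{\fam}{\mathcal{G}}
\newcommand{\hj}[1]{\mathcal{O}^{(#1)}}
\newcommand{\sync}{\mathsf{sync}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\nl}{\mathsf{nl}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\red}{\mathit{red}}
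\newcommand{\out}{\mathit{out}}
\newcommand{\main}{\mathit{main}}
\newcommand{\lay}{\mathit{lay}}
\newcommand{\pp}[1]{\texttt{#1}}
\newcommand{\upto}{{\upharpoonright}}
\newcommand{\sem}[1]{[\![#1]\!]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Complexity of Model-Checking Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how undecidable it is to model-check finite-state systems against LTL with common knowledge, the application that motivated second-order HyperLTL. Assume that formulas may refer to some group of at least two agents. If agents see exactly their past observations (perfect recall), the problem is equivalent to the $\omega$-th hyperjump, and each level of nesting costs one hyperjump. If agents see their future observations (no learning), it is equivalent to truth in second-order arithmetic when such a group is incomparable with another admissible group, and otherwise $\Pi^1_h$-complete, where $h$ is the number of such groups. Both results hold with and without synchrony.
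\end{abstract}

\section{Introduction}

A fact is common knowledge in a group of agents if all of them know it, all of them know that all of them know it, and so on. This notion governs coordination in distributed systems~\cite{FHMV}. It refers to unboundedly long chains of execution traces, which is why Beutner et al.~\cite{BFFM} used it as the leading example for $\sohyltl$, the extension of HyperLTL by quantification over sets of traces, and for the least fixed point fragment of that logic.

Regaud and Zimmermann~\cite{RZ} (see also~\cite{FRZ}) proved that model-checking this fragment is equivalent to truth in second-order arithmetic. One would like to know whether this complexity comes from the applications or from the logic built to express them. For asynchronous hyperproperties, the second main application, it is already present in asynchronous HyperLTL~\cite{RZasync}. Here, we answer the question for common knowledge.

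The logic to study is $\ckl$, i.e., $\ltl$ with knowledge and common knowledge. Following the taxonomy of Halpern and Vardi~\cite{HV}, its semantics depends on three choices:
\begin{itemize}
\item whether agents have access to a global clock (\emph{synchrony}),
\item whether they have access to their past observations (\emph{perfect recall}), and
\item whether they have access to their future observations (\emph{no learning}).
\end{itemize}
Two of these combinations occur in~\cite{BFFM}. The epistemic logic embedded there into $\sohyltl$ uses synchrony and perfect recall. The running example compares entire traces, i.e., it uses all three.

Without perfect recall and without no learning, model-checking $\ckl$ is decidable~\cite{EGM}. For the complexity of logics of individual knowledge under perfect recall and under no learning, we refer to Bozzelli et al.~\cite{BMM}. Van der Meyden and Shilov~\cite{MS} showed in 1999 that model-checking with common knowledge is undecidable under synchronous perfect recall. To the best of our knowledge, the degree of this problem has not been determined, nor has that of its variants. Two benchmarks suggest themselves: $\Pi^1_1$, which is the complexity of validity in most of the undecidable cases~\cite{HV}, and truth in second-order arithmetic. Under perfect recall alone, neither is the answer.

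\subsection{Our Contributions}

We classify $\ckl$ model-checking for the six semantics with perfect recall or no learning, and for every family of groups that formulas are allowed to mention (over a fixed finite set of agents). Call a group \emph{nontrivial} if it has at least two members. A family is a \emph{chain of height}~$h \ge 1$ if it has exactly $h$ nontrivial groups and each of them is comparable, under inclusion, with every group of the family. It is \emph{forked} if one of its nontrivial groups is incomparable with another of its groups. Every other family consists of singletons. The classification is shown in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Model-checking $\ckl$, with the new results in bold. Every entry holds with and without synchrony. Equivalences are under computable many-one reductions, $\hj{\omega}$ is the $\omega$-th hyperjump, and T2A is truth in second-order arithmetic.}
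\label{tab}
\smallskip
\begin{tabular}{llll}
Semantics & Only singletons & Chain of height $h$ & Forked \\
\midrule
neither assumption & decidable & decidable & decidable \\
perfect recall only & decidable & \textbf{\boldmath$\hj{\omega}$-equivalent} & \textbf{\boldmath$\hj{\omega}$-equivalent} \\
no learning only & decidable & \textbf{\boldmath$\Pi^1_h$-complete} & \textbf{T2A-equivalent} \\
both assumptions & decidable & \textbf{\boldmath$\Pi^1_h$-complete} & \textbf{T2A-equivalent}
\end{tabular}
\end{table}

For the second row, we prove more (Theorem~\ref{thm_pr}): with a nontrivial group available, formulas of knowledge depth~$k \ge 1$ yield exactly the $k$-th hyperjump, and one fixed system suffices for all $k$. Finite-state satisfiability for two agents, with all groups allowed, has the same complexity (Corollary~\ref{cor_fs}). The last two rows (Theorem~\ref{thm_nl}) rest on a collapse: under no learning, nesting the common knowledge operator of the largest group creates no further quantifier alternation.

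The $\omega$-th hyperjump is in $\Delta^1_2$, whereas truth in second-order arithmetic is not analytical. Hence, common knowledge is as hard as the least fixed point fragment of $\sohyltl$ exactly when no learning is assumed and the family is forked. In every other case, the fragment is not even Turing reducible to it. The table also shows a reversal. With all groups allowed, no learning is strictly easier than perfect recall alone for two agents, and strictly harder for three.

Our lower bounds use two known ideas. Chains of indistinguishable histories can simulate space-bounded computations, as shown by van der Meyden~\cite{M} and exploited in~\cite{MS} and by Berwanger and van den Bogaard~\cite{BB}. Furthermore, recurrence conditions express the existence of infinite paths in computable trees, as in the work of Harel~\cite{Harel}.

\section{Preliminaries}

A \emph{system}~$\tsys$ consists of a finite set~$\ap$ of propositions, a finite directed graph~$(V,E)$ without terminal vertices, a nonempty set~$I \subseteq V$ of initial vertices, a labeling~$\lambda \colon V \to 2^\ap$, and a set~$O_i \subseteq \ap$ for each agent~$i$. Its \emph{traces} are the label sequences~$t = t(0)t(1)\cdots$ of the infinite paths that start in $I$. They form the set~$\traces(\tsys)$. A \emph{history} is a nonempty finite prefix of a trace. By K\H{o}nig's lemma, an infinite word is a trace if and only if all its nonempty finite prefixes are histories. A \emph{point} is a pair~$(t,n) \in \traces(\tsys) \times \nats$. We write $x[a,b]$ for the factor~$x(a) \cdots x(b)$ and $x \upto m$ for the prefix of $x$ of length~$m$. Subsets of $\nats$ are identified with their characteristic sequences.

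\subparagraph*{Indistinguishability.}
A \emph{semantics} is a set~$S \subseteq \set{\sync,\pr,\nl}$. The \emph{observation} of agent~$i$ at $(t,n)$ is $t(n) \cap O_i$. Its \emph{local state}~$\loc_i(t,n)$ is this observation, paired with $n$ if $\sync \in S$. Let $\red$ contract every maximal finite or infinite block of equal letters in a word to one letter. We define $(t,n) \sim_i (t',n')$ to hold if $\loc_i(t,n) = \loc_i(t',n')$ and
\begin{itemize}
\item if $\pr \in S$, then $\red(\loc_i(t,0) \cdots \loc_i(t,n)) = \red(\loc_i(t',0) \cdots \loc_i(t',n'))$, and
\item if $\nl \in S$, then $\red(\loc_i(t,n)\loc_i(t,n+1) \cdots) = \red(\loc_i(t',n')\loc_i(t',n'+1) \cdots)$.
\end{itemize}
A \emph{group} is a nonempty set~$A$ of agents, and $\sim_A$ is the transitive closure of $\bigcup_{i \in A} {\sim_i}$.

\subparagraph*{\boldmath$\ckl$.}
Formulas are built according to
\[
\phi ::= \pp{p} \mid \neg\phi \mid \phi \vee \phi \mid \X\phi \mid \phi \U \phi \mid \C_A\phi,
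\]
with $\pp{p} \in \ap$ and $A$ a group. They are evaluated at points. The $\ltl$ operators, including the derived operators~$\F$ and $\G$, have their usual meaning on the trace of the point. A point~$q$ satisfies $\C_A\phi$ if all points~$q' \sim_A q$ satisfy $\phi$. Thus, $\C_{\set{i}}$ is the knowledge operator of agent~$i$. We abbreviate $\neg\C_A\neg\phi$ by $\D_A\phi$. The set of points satisfying $\phi$ is $\sem{\phi}$, and $\tsys \models \phi$ means that $(t,0) \in \sem{\phi}$ for all $t \in \traces(\tsys)$. The \emph{depth} of a formula is the maximal number of nested operators~$\C_A$, singletons included. For a family~$\fam$ of groups, $\ckl(\fam)$ is the fragment that uses $\C_A$ only for $A \in \fam$.

\subparagraph*{Arithmetic.}
All reductions are computable many-one reductions. We recall some standard facts from~\cite[Chapter~16]{Rogers}. A $\Pi^1_m$ formula has $m$ alternating quantifiers over subsets of $\nats$, the first one universal, followed by an \emph{arithmetical} formula, i.e., one that quantifies only over numbers. The class~$\Sigma^1_m$ is dual, and $\Delta^1_m = \Sigma^1_m \cap \Pi^1_m$. The classes~$\Sigma^1_m$ and $\Pi^1_m$ are effectively closed under conjunction, disjunction, and number quantification. The set of true $\Pi^1_m$ sentences is $\Pi^1_m$-complete, and each sentence of second-order arithmetic can be effectively turned into a $\Pi^1_m$ sentence for some~$m$. From a $\Pi^1_m$ sentence, one can compute a decision procedure for a predicate~$P$ such that the sentence is equivalent to
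\begin{equation}
\label{eq_nf}
\forall X_1.\ \exists X_2.\ \cdots Q_m X_m.\ \Theta,
\end{equation}
where $\Theta$ is $\forall a.\ \exists b.\ P(a, (X_1,\ldots,X_m) \upto b)$ for even $m$, and the negation of this formula for odd $m$.

Let $R$ be the decidable set of triples~$(e,\sigma,\tau)$ with $\sigma \in \set{0,1}^m$ and $\tau \in \nats^m$ for some $m$, such that the $e$-th Turing machine with two oracles, run on the empty input with oracles~$\sigma$ and $\tau$, halts within $m$ steps and asks only queries below $m$. The \emph{hyperjump} of $X \subseteq \nats$ is
\[
\mathcal{O}^X = \set{e \mid \text{for every } f \colon \nats \to \nats \text{ there is an } m \text{ with } (e, X \upto m, f \upto m) \in R}.
\]
This set is $\Pi^1_1$ in $X$. By Kleene's normal form theorem, it is uniformly complete for that class: from a $\Pi^1_1$ formula~$\theta(n,X)$ and a number~$n$, one can compute an $e$ such that, for all $X$, $\theta(n,X)$ holds if and only if $e \in \mathcal{O}^X$. Let
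\[
\hj{0} = \emptyset, \qquad \hj{k+1} = \mathcal{O}^{\hj{k}}, \qquad \hj{\omega} = \set{(k,e) \mid e \in \hj{k}}.
\]
The set~$\hj{1}$ is $\Pi^1_1$-complete and $\hj{k+1}$ is not $\Sigma^1_1$ in $\hj{k}$. The recursion above is a conjunction of a $\Sigma^1_1$ and a $\Pi^1_1$ condition with a unique solution, so $\hj{\omega}$ is in $\Delta^1_2$.

\subparagraph*{Problem Statement.}
Fix a finite set of agents, a semantics~$S$, and a family~$\fam$ of groups.
\begin{itemize}
\item Model-checking asks, for a system~$\tsys$ and $\phi \in \ckl(\fam)$, whether $\tsys \models \phi$.
\item Finite-state satisfiability asks, for $\ap$, the sets~$O_i$, and $\phi \in \ckl(\fam)$, whether some system with these propositions and these sets satisfies $\phi$.
\end{itemize}

\section{Testing Factors with Common Knowledge}
\label{sec_tester}

All our lower bounds share one component. It is a system with agents~$1$ and $2$ that generates an arbitrary public word~$x$, and in which common knowledge tests whether factors of $x$ belong to given languages. Intuitively, we adapt the simulations of~\cite{M,BB} so that every test runs on traces of its own, inside a marked window. Infinitely many tests can then be applied to the same $x$ without interfering with each other.

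We describe systems by saying what each agent observes at each vertex. To match the formal definition, label each vertex with its own name and, for each agent~$i$, with a proposition in $O_i$ that names the observation. Then, traces and paths are in bijection. In all our constructions, each vertex stores a \emph{tick}, which every agent observes. The tick is $0$ at position~$0$ and alternates between $1$ and $2$ afterwards. Consequently, $\red$ has no effect, and points at position~$0$ are only related to points at position~$0$. An agent that always observes the entire vertex is \emph{omniscient}. Its relation is contained in that of every other agent.

Fix an alphabet~$\Sigma$ and languages~$L_1,\ldots,L_s \subseteq \Sigma^+$, given by deterministic linear-space deciders. Let $\out(w) = \set{j \mid w \in L_j}$. By enlarging the tape alphabet, we obtain a deterministic machine that, on an input~$w$ of length~$\ell$ kept on a read-only track, uses $\ell$ cells and halts in a state that names $\out(w)$. We write its configurations as words of length~$\ell$ over an alphabet~$\Gamma_0$. Let $\Gamma$ be the disjoint union of $\Gamma_0$, $\set{\square}$, and the set of \emph{output letters}~$J \subseteq \set{1,\ldots,s}$. The graph~$D_w$ on $\Gamma^\ell$ has edges
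\begin{itemize}
\item from $\square^\ell$ to the initial configuration,
\item from each non-halting configuration to its successor on input~$w$, if there is one, and
\item from each halting configuration that names $J$ to $J^\ell$.
\end{itemize}
Every vertex has at most one outgoing edge. So, both ends of an edge reach the same sink, or both reach none, and every weakly connected component has at most one sink. Words containing an output letter are sinks. Therefore:
\begin{equation}
\label{eq_sink}
\text{$\out(w)^\ell$ is the unique word with an output letter in the component of $\square^\ell$.}
\end{equation}
There is a complete deterministic finite automaton that reads $w$, $c$, and $c'$ in parallel and accepts if and only if $(c,c')$ is an edge of $D_w$.

The \emph{tester} for $L_1,\ldots,L_s$ has four initial vertices, one for each of the \emph{modes} main, entry, source, and target. The mode never changes. In every mode, the tester generates an arbitrary word~$x = x(1)x(2)\cdots \in \Sigma^\omega$, with the letter~$x(n)$ at position~$n \ge 1$. In mode main it does nothing else, and we call the resulting trace~$\main(x)$.

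In the other modes, the tester may, once, \emph{open} a window at a position~$a \ge 1$. At each position of the window, it guesses one letter each of two words~$c$ and $c'$ over $\Gamma$ and feeds them, with the letter of $x$, to the automaton. In mode entry, all letters of $c$ are $\square$. The tester may \emph{close} the window at a position~$b \ge a$ only if the automaton accepts after reading that position, i.e., only if $(c,c')$ is an edge of $D_{x[a,b]}$. The \emph{endpoint} is $c$ in mode source and $c'$ in mode target. A window need not be opened, and an open window need not be closed.

A vertex stores the mode, the tick, the current letters, whether the window lies ahead, is active, or has passed, whether it is being opened or closed, and the state of the automaton. Both agents observe the tick and the letter of $x$. Their remaining observations are as follows, where the flag is one fixed symbol and the markers indicate the opening and the closing of the window.
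\begin{center}
\begin{tabular}{lll}
Mode & Agent $1$ & Agent $2$ \\
\midrule
main & nothing & nothing \\
entry & nothing & flag, markers, letters of $c$ and $c'$ \\
source, target & flag, markers, letter of the endpoint & flag, markers, letters of $c$ and $c'$
\end{tabular}
\end{center}
We use the letters of $\Sigma$ as propositions, as well as $\pp{main}$, $\pp{open}$, and $\pp{close}$ with the obvious meanings. The proposition~$\pp{acc}_j$ holds in mode target when the current letter of $c'$ is an output letter containing~$j$.

\begin{lemma}
\label{lem_test}
Let $x \in \Sigma^\omega$, $n \ge 1$, and $1 \le j \le s$.
\begin{enumerate}
\item\label{it_past} If $\pr \in S$, then $(\main(x),n)$ satisfies $\D_{\set{1,2}}(\pp{close} \wedge \pp{acc}_j)$ if and only if some factor of $x$ ending at position~$n$ is in $L_j$.
\item\label{it_fut} If $\nl \in S$, then $(\main(x),n)$ satisfies $\D_{\set{1,2}}(\pp{open} \wedge \pp{acc}_j \wedge \F\pp{close})$ if and only if some factor of $x$ starting at position~$n$ is in $L_j$.
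\end{enumerate}
\end{lemma}

\begin{proof}
We prove both items together. Let $w = x[a,b] \in L_j$ have length~$\ell$, with $b = n$ in the first case and $a = n$ in the second. Take the path~$\square^\ell = c_0, c_1, \ldots, c_d = \out(w)^\ell$ in $D_w$. Consider the following traces, all of which generate $x$ and, except for the first, have the window~$[a,b]$:
\[
\main(x),\ \mathit{entry}(c_0,c_1),\ \mathit{target}(c_0,c_1),\ \mathit{source}(c_1,c_2),\ \mathit{target}(c_1,c_2),\ \ldots,\ \mathit{target}(c_{d-1},c_d).
\]
Consecutive traces yield the same observations at all positions, alternately for agent~$1$ and for agent~$2$. Hence, their points at position~$n$ are related by $\sim_{\set{1,2}}$, and the last one is the required witness.

For the converse, call a point \emph{anchored} if it satisfies $\pp{close}$ (first case) or $\pp{open} \wedge \F\pp{close}$ (second case). An anchored point~$q$ determines the word~$w \in \Sigma^+$ in its window and an edge of $D_w$. Its window lies entirely in the past (first case) or in the future (second case), counting the current position as part of both. The table of observations therefore yields:
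\begin{itemize}
\item If $q' \sim_2 q$, then $q'$ is anchored, with the same word and the same edge.
\item If $q' \sim_1 q$ and $q$ is not in mode entry, then $q'$ is anchored, with the same word and the same endpoint.
\end{itemize}
Now, take a chain of $\sim_1$ and $\sim_2$ steps from an anchored point satisfying $\pp{acc}_j$, with word~$w$, to $(\main(x),n)$. Up to and including the first point in mode entry, all points of the chain are anchored with word~$w$, and their edges lie in one component of $D_w$. Such a point must occur, because $(\main(x),n)$ is not anchored. So, this component contains both $\square^{|w|}$ and a word with an output letter containing~$j$. By~(\ref{eq_sink}), we have $w \in L_j$. As both agents observe the letters from $\Sigma$, the word~$w$ is a factor of $x$ that ends (first case) or starts (second case) at position~$n$.
\end{proof}

\section{Perfect Recall}
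\label{sec_pr}

Throughout this section, $S$ is $\set{\pr}$ or $\set{\sync,\pr}$. The operator~$\C_A$ quantifies over infinite traces, but its truth value depends only on a finite history. Thus, nested operators pass numbers to each other, rather than sets of numbers. This leads to iterated hyperjumps instead of the analytical hierarchy.

\subsection{Model-Checking}

\begin{theorem}
\label{thm_pr}
Let $S$ be $\set{\pr}$ or $\set{\sync,\pr}$, and let $\fam$ contain a nontrivial group.
\begin{enumerate}
\item For every $k \ge 1$, model-checking $\ckl(\fam)$ formulas of depth at most $k$ is equivalent to $\hj{k}$.
\item Model-checking $\ckl(\fam)$ is equivalent to $\hj{\omega}$.
\end{enumerate}
All lower bounds hold for one fixed system, in which all but two agents are omniscient.
\end{theorem}

Both items follow from the next two lemmas, since these are uniform in $k$. We start with the upper bound.

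\begin{lemma}
\label{lem_prupper}
Given $k \ge 1$, a system~$\tsys$, and a formula~$\phi$ of depth at most $k$, one can compute an $e$ such that $\tsys \models \phi$ if and only if $e \in \hj{k}$.
\end{lemma}

\begin{proof}
Whether $(t,n) \sim_i (t',n')$ holds is a decidable property of the histories~$t[0,n]$ and $t'[0,n']$. So, we may regard $\sim_A$ as a recursively enumerable relation on histories, and $\sem{\C_A\psi}$ as a set of histories. We show by induction on $k \ge 1$ that, for $\psi$ of depth at most $k$, one can compute an arithmetical definition of $\sem{\psi}$ with parameter~$\hj{k-1}$. Being a trace is an arithmetical property and the temporal operators only quantify over positions. Hence, it suffices to define $\sem{\C_A\psi}$ for $\psi$ of depth at most $k-1$.

For $k = 1$, $\psi$ is an $\ltl$ formula. Call a history~$h$ bad if $(t,|h|-1)$ violates $\psi$ for some trace~$t$ extending $h$. This is decidable: compute the vertices in which a path labeled by $h$ can end, and apply $\ltl$ model-checking from these vertices. A history is in $\sem{\C_A\psi}$ if and only if it is not related by $\sim_A$ to a bad one, which is an arithmetical condition.

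For $k > 1$, a history~$h$ is in $\sem{\C_A\psi}$ if and only if
\[
\forall t.\ \forall n.\ (t \in \traces(\tsys) \wedge h \sim_A t[0,n]) \rightarrow (t,n) \in \sem{\psi}.
\]
By the induction hypothesis, this is a $\Pi^1_1$ formula with parameter~$\hj{k-2}$. So, we can compute a reduction from $\sem{\C_A\psi}$ to $\hj{k-1}$, and thus the desired definition.

Finally, $\tsys \models \phi$ states that $(t,0) \in \sem{\phi}$ for all traces~$t$. This is a $\Pi^1_1$ sentence with parameter~$\hj{k-1}$, from which we compute $e$.
\end{proof}

For the lower bound, we have to express $e \in \hj{k+1}$. Intuitively, the future of a trace spells out a function~$f$, interleaved with a guess for the oracle~$\hj{k}$. Every guessed bit is checked by a nested knowledge operator, which branches off at the position of that bit. The tester checks whether machine~$e$ halts.

\begin{lemma}
\label{lem_prlower}
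Let $A$ be a nontrivial group. There is a system~$\usys$, with all but two agents omniscient, such that for all $k \ge 1$ and $e$ one can compute a formula~$\phi_{k,e} \in \ckl(\set{A})$ of depth~$k$ with $\usys \models \phi_{k,e}$ if and only if $e \in \hj{k}$.
\end{lemma}

\begin{proof}
Let $\Sigma = \set{\pp{0},\pp{1},\bullet,\$}$. We call $\pp{0}$ and $\pp{1}$ bits and write $\pp{bit}$ for $\pp{0} \vee \pp{1}$. Fix a decision procedure for $R$. Let $L_1$ consist of the words~$\$u\$v$ such that
\begin{itemize}
\item $u$ contains no $\$$ and has exactly $e+1$ bits, for some $e \ge 0$,
\item $v = \bullet^{f_0} b_0 \cdots \bullet^{f_{r-1}} b_{r-1} \bullet^{f_r}$ with bits~$b_0,\ldots,b_{r-1}$, and
\item for some $m \le r$, the procedure accepts $(e, b_0 \cdots b_{m-1}, f_0 \cdots f_{m-1})$ within $|v|$ steps.
\end{itemize}
This language is decidable in linear space. Name the agents so that $1,2 \in A$, and let $\usys$ be the tester for $L_1$, with all other agents omniscient. Then $\sim_A$ equals $\sim_{\set{1,2}}$. Let $\mathit{halt} = \D_A(\pp{close} \wedge \pp{acc}_1)$, let $\alpha_0$ be a propositional contradiction, and define
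\begin{align*}
\beta_{k+1} &= \X\Big( \big(\$ \wedge \X\G( \neg\$ \wedge \F\pp{bit} \wedge (\pp{bit} \rightarrow (\pp{1} \leftrightarrow \alpha_k)))\big) \rightarrow \F\mathit{halt} \Big),\\
\alpha_{k+1} &= \C_A(\pp{main} \rightarrow \beta_{k+1}).
\end{align*}
For $k \ge 1$, the depth of $\beta_k$ is $k$. The points in mode main that are related to $(\main(x),n)$ are exactly the points~$(\main(x'),n)$ with $x'[1,n] = x[1,n]$. So, $\alpha_{k+1}$ holds at $(\main(x),n)$ if and only if $\beta_{k+1}$ holds at position~$n$ for every continuation~$x'$ of $x[1,n]$.

We say that $(\main(x),n)$ \emph{asks}~$e$ if $x[1,n]$ ends in $\$u$, where $u$ contains no $\$$ and has exactly $e+1$ bits. We claim that such a point satisfies $\alpha_k$ if and only if $e \in \hj{k}$. This is clear for $k = 0$.

For the induction step, consider a continuation~$x'$. The premise of the implication in $\beta_{k+1}$ can only hold if
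\[
x' = x[1,n]\ \$\ \bullet^{f(0)} b_0\ \bullet^{f(1)} b_1\ \bullet^{f(2)} b_2 \cdots
\]
for some $f \colon \nats \to \nats$ and some sequence~$b = b_0b_1\cdots$ of bits. On such a trace, the point at which $b_m$ is generated asks $m$. By the induction hypothesis, the premise holds if and only if $b = \hj{k}$, whatever $f$ is.

Now consider the conclusion. For a position~$n' \ge n+1$, the only factor of $x'$ ending at $n'$ that can belong to $L_1$ is $\$u\$v$, where $u$ is as above and the second $\$$ is at position~$n+1$. As $n'$ grows, so do the number of bits in $v$ and the time bound~$|v|$. Thus, by Lemma~\ref{lem_test}.\ref{it_past}, the conclusion holds if and only if $(e, b \upto m, f \upto m) \in R$ for some $m$. Altogether, $\alpha_{k+1}$ holds if and only if for every $f$ there is an $m$ with $(e, \hj{k} \upto m, f \upto m) \in R$. This is the definition of $e \in \hj{k+1}$, which proves the claim.

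Finally, let
\[
\phi_{k,e} = \Big(\pp{main} \wedge \X\$ \wedge \bigwedge\nolimits_{n=2}^{e+2} \X^n \pp{0}\Big) \rightarrow \X^{e+2}\beta_k .
\]
We have $\usys \models \phi_{k,e}$ if and only if $\beta_k$ holds at position~$e+2$ for all continuations of $\$\pp{0}^{e+1}$, i.e., if and only if $\alpha_k$ holds after this word. As these points ask $e$, the claim applies.
\end{proof}

\begin{remark}
The proof remains correct if the outer $\C_A$ in $\alpha_{k+1}$ is replaced by $\C_{\set{1}}$, as both operators reach the same points in mode main. So, the lower bounds only need the knowledge of one agent and common knowledge of one fixed propositional formula.
\end{remark}

\subsection{Finite-State Satisfiability}

Regaud and Zimmermann~\cite{RZ} force a finite-state model to contain uncountably many traces by forcing it to contain their prefixes. The same idea allows us to describe $\usys$ by a formula.

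\begin{corollary}
\label{cor_fs}
Let $S$ be $\set{\pr}$ or $\set{\sync,\pr}$. For two agents, with all groups allowed, finite-state satisfiability is equivalent to $\hj{\omega}$. Its restriction to depth at most $k$, for $k \ge 1$, is equivalent to $\hj{k}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem_prupper}, model-checking at depth~$k$ is $\Pi^1_1$ in $\hj{k-1}$, uniformly in $k$. Quantifying over finite systems is number quantification, which yields the upper bounds.

For the lower bounds, let $E$ and $I$ be the edges and initial vertices of $\usys$, and identify each vertex with the propositional formula that describes its label. Let $\theta$ be the following formula of depth~$1$:
\[
\Big(\bigvee_{v \in I} v\Big) \wedge \G\Big(\bigvee_{(v,v') \in E} (v \wedge \X v')\Big) \wedge \bigwedge_{v \in I} \D_{\set{1,2}} v \wedge \bigwedge_{(v,v') \in E} \G\big(v \rightarrow \D_{\set{2}}(v \wedge \X v')\big).
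\]
We have $\usys \models \theta$, since its four histories of length one are related by $\sim_{\set{1,2}}$ and every history can be extended along every outgoing edge.

Conversely, let $\tsys \models \theta$. The first two conjuncts give $\traces(\tsys) \subseteq \traces(\usys)$. By the third, $\tsys$ has all four histories of length one. Let $h$ be a history of $\tsys$ ending in $v$, and let $(v,v') \in E$. By the fourth conjunct, $\tsys$ has a history~$h'v'$ such that $h'$ ends in $v$ and agent~$2$ cannot distinguish $h'$ from $h$. A history of a tester is determined by its mode and the observations of agent~$2$. As $v$ stores the mode, we obtain $h' = h$. Thus, $\tsys$ and $\usys$ have the same histories, and hence the same traces. So, $\theta \wedge \phi_{k,e}$ is finite-state satisfiable if and only if $e \in \hj{k}$.
\end{proof}

\section{No Learning}
\label{sec_nl}

From now on, we assume $\nl \in S$. Knowledge operators can now pass infinite sequences to each other, so one might expect second-order arithmetic as soon as there is a nontrivial group. However, the complexity depends on how the groups overlap.

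\begin{theorem}
\label{thm_nl}
Let $S$ be one of the four semantics containing $\nl$. Model-checking $\ckl(\fam)$ is
\begin{enumerate}
\item decidable, if $\fam$ contains only singletons,
\item $\Pi^1_h$-complete, if $\fam$ is a chain of height~$h$, and
\item equivalent to truth in second-order arithmetic, if $\fam$ is forked.
\end{enumerate}
\end{theorem}

The first item follows from Lemma~\ref{lem_reg}, the second from Lemmas~\ref{lem_chainupper} and~\ref{lem_chainlower}, and the lower bound in the third is Lemma~\ref{lem_fork}. For the remaining upper bound, note that each $\sim_i$ is arithmetical and that a finite chain of points can be coded by one subset of $\nats$. Hence, $\sim_A$ is $\Sigma^1_1$, and writing out the semantics turns $\tsys \models \phi$ into a sentence of second-order arithmetic.

\subsection{Upper Bounds}

We identify a point~$(t,n)$ with the word~$t$ in which position~$n$ is marked. The following lemma is a standard automata-theoretic argument (cf.~\cite{MS,BMM}, and~\cite{Thomas} for background). It holds for all eight semantics and covers the first column of Table~\ref{tab}.

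\begin{lemma}
\label{lem_reg}
If $Z$ is an $\omega$-regular set of points, then so is $\langle i \rangle Z = \set{q \mid q \sim_i q' \text{ for some } q' \in Z}$, effectively. Consequently, if $\phi$ mentions only singletons, then $\sem{\phi}$ is effectively $\omega$-regular and $\tsys \models \phi$ is decidable.
\end{lemma}

\begin{proof}
If $\sync \in S$, then an automaton reading two marked words in parallel recognizes $\sim_i$, so $\langle i \rangle Z$ is obtained by intersection and projection. Otherwise, map each point to the word consisting of the reduced past observations (if $\pr \in S$), a separator, and then the reduced future observations (if $\nl \in S$) or the current observation (if not). Two points are related if and only if they have the same image, and the map is computed by a finite transducer. Images and preimages under finite transducers effectively preserve regularity of sets of finite and infinite words. The set~$\langle i \rangle Z$ consists of the points in the preimage of the image of $Z$.

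The second claim follows by induction, as the $\ltl$ operators are definable in monadic second-order logic.
\end{proof}

The key to the collapse is that, under no learning, common knowledge in $A$ can be made observable without telling the members of $A$ anything new. Once one trace is labeled with its truth values, every trace they consider possible inherits the correct labels.

Fix a system~$\tsys$ and a formula~$\C_A\psi$. Let $\tsys^+$ be $\tsys$ with a fresh proposition~$\pp{y}$ that takes arbitrary values at all positions and is observed by all agents. For $t \in \traces(\tsys)$, let $t^+$ be $t$ with $\pp{y}$ added at exactly those positions~$n$ with $(t,n) \in \sem{\C_A\psi}$. For a formula~$\phi$, let $\phi^+$ result from replacing $\C_A\psi$ by $\pp{y}$.

\begin{lemma}
\label{lem_label}
Let all groups in $\phi$ be subsets of $A$. Then, $(t,n)$ satisfies $\phi$ in $\tsys$ if and only if $(t^+,n)$ satisfies $\phi^+$ in $\tsys^+$.
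\end{lemma}

\begin{proof}
The \emph{scope} of a point~$(t,n)$ is $\nats$ if $\pr \in S$, and $\set{n,n+1,\ldots}$ otherwise. Fix $i \in A$ and split the scope into \emph{blocks}, the maximal intervals on which the local state of $i$ is constant. As $\nl \in S$, we have $(t,n) \sim_i (t',n')$ if and only if there is an order-preserving bijection between their blocks that preserves local states and maps the block of $n$ to that of $n'$. In this case, $(t,m) \sim_i (t',m')$ for all $m$ and $m'$ in corresponding blocks. The truth value of $\C_A\psi$ is invariant under $\sim_i$. So, it is constant on each block, and equal on corresponding blocks.

Let $(u,n)$ be a point of $\tsys^+$ and let $t$ be $u$ without $\pp{y}$. We call $(u,n)$ a \emph{correct lift} of $(t,n)$ if $u$ and $t^+$ agree on the scope. Then, $(u,n)$ and $(t,n)$ have the same blocks. Correct lifts have two further properties.
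\begin{itemize}
\item If $(t,n) \sim_i (t',n')$ in $\tsys$, then $(u,n) \sim_i ((t')^+,n')$ in $\tsys^+$. Indeed, the bijection between the blocks also preserves $\pp{y}$.
\item If $(u,n) \sim_i (u',n')$ in $\tsys^+$ and $t'$ is $u'$ without $\pp{y}$, then $(t,n) \sim_i (t',n')$ and $(u',n')$ is a correct lift of $(t',n')$. To see this, note that the local states on consecutive blocks of $(u,n)$ differ even if $\pp{y}$ is ignored. The same is then true for $(u',n')$, so its blocks are those of $(t',n')$. Hence, the given bijection witnesses $(t,n) \sim_i (t',n')$. It preserves both $\pp{y}$ and the truth value of $\C_A\psi$. These agree on the scope of $(u,n)$, so they agree on that of $(u',n')$.
\end{itemize}
We now show by induction on subformulas~$\xi$ of $\phi$ that, whenever $(u,n)$ is a correct lift of $(t,n)$, the former satisfies $\xi^+$ if and only if the latter satisfies $\xi$. For propositions and for $\xi = \C_A\psi$, this holds by definition, and Boolean connectives are immediate. For the temporal operators, note that $(u,m)$ is a correct lift of $(t,m)$ for all $m \ge n$. For any other formula~$\C_B\xi'$, we have $B \subseteq A$. Applying the two properties along chains shows that the $\sim_B$-class of $(u,n)$ consists of correct lifts and projects onto the $\sim_B$-class of $(t,n)$. So, the induction hypothesis for $\xi'$ applies.
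\end{proof}

\begin{lemma}
\label{lem_chainupper}
If $\fam$ is a chain of height~$h$, then model-checking $\ckl(\fam)$ is in $\Pi^1_h$.
\end{lemma}

\begin{proof}
Let $A_1 \subsetneq \cdots \subsetneq A_h$ be the nontrivial groups. All singletons in $\fam$ are subsets of $A_1$. A $\ckl(\fam)$ formula has \emph{level}~$j$ if it mentions none of $A_{j+1},\ldots,A_h$. We claim that, given a system and a formula~$\phi$ of level~$j$, one can compute
\begin{itemize}
\item an automaton for $\sem{\phi}$, if $j = 0$,
\item an arithmetical definition of $\sem{\phi}$, if $j = 1$, and
\item both a $\Sigma^1_j$ and a $\Pi^1_j$ definition of $\sem{\phi}$, if $j \ge 2$.
\end{itemize}
The lemma follows, as we can then write $\tsys \models \phi$ as a $\Pi^1_h$ sentence.

The case~$j = 0$ is Lemma~\ref{lem_reg}. Let $j \ge 1$ and assume the claim for $j-1$. First, consider $\C_{A_j}\psi$ with $\psi$ of level~$j-1$. If $j = 1$, define $Z_0 = \sem{\neg\psi}$ and $Z_{d+1} = \bigcup_{i \in A_1} \langle i \rangle Z_d$. By Lemma~\ref{lem_reg} and determinization, a deterministic Muller automaton for $Z_d$ is computable from $d$. Acceptance by such an automaton is expressed by a single arithmetical formula, with the automaton and the word as variables. A point satisfies $\C_{A_1}\psi$ if and only if it is in no $Z_d$, so $\sem{\C_{A_1}\psi}$ is arithmetical. If $j \ge 2$, then $\sem{\C_{A_j}\psi}$ is $\Pi^1_{j-1}$, because $\sim_{A_j}$ is $\Sigma^1_1$ and $\sem{\psi}$ is $\Pi^1_{j-1}$.

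For a general $\phi$ of level~$j$, we use an inner induction on the number of occurrences of $\C_{A_j}$, for all systems at once. If there is none, then $\phi$ has level~$j-1$ and we are done. Otherwise, pick an innermost subformula~$\C_{A_j}\psi$ and apply Lemma~\ref{lem_label}. The formula~$\phi^+$ has fewer occurrences, so the claim holds for the set~$\sem{\phi^+}$ in $\tsys^+$.

If $j = 1$, we substitute the arithmetical definition of $t^+$ in terms of $t$ into the definition of $\sem{\phi^+}$. If $j \ge 2$, then $u = t^+$ is a conjunction of a $\Sigma^1_{j-1}$ and a $\Pi^1_{j-1}$ condition. A point~$(t,n)$ is in $\sem{\phi}$ if and only if either of the equivalent conditions
\[
\exists u.\ u = t^+ \wedge (u,n) \in \sem{\phi^+} \qquad\text{and}\qquad \forall u.\ u = t^+ \rightarrow (u,n) \in \sem{\phi^+}
\]
holds. The first is $\Sigma^1_j$ and the second is $\Pi^1_j$.
\end{proof}

\subsection{Lower Bounds}

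We first let a tester evaluate the matrix~$\Theta$ of~(\ref{eq_nf}). Afterwards, we use the other groups to simulate the set quantifiers. As agents may be unable to see the past, a trace encodes a set by listing longer and longer prefixes of it.

Let $\Sigma_m = \set{0,1}^{m+1}$. We view a word~$x$ over $\Sigma_m$ as a tuple of binary \emph{tracks}~$x_0,\ldots,x_m$.

\begin{lemma}
\label{lem_matrix}
Given $m \ge 1$ and a $\Pi^1_m$ sentence~$\Phi$, one can compute a tester over $\Sigma_m$ and a formula~$\mu$, whose only group is $\set{1,2}$, such that $\Phi$ is true if and only if
\begin{equation}
\label{eq_tracks}
\forall x_0.\ \forall x_1.\ \exists x_2.\ \cdots Q_m x_m.\ (\main(x),0) \in \sem{\mu}.
\end{equation}
\end{lemma}

\begin{proof}
Bring $\Phi$ into the form~(\ref{eq_nf}). For a finite word~$\sigma$ over $\set{0,1}^m$, let $g(\sigma)$ be the largest $r \le |\sigma|$ such that, for every $a < r$, there is a $b \le |\sigma|$ for which the procedure for $P$ accepts $(a,\sigma \upto b)$ within $|\sigma|$ steps. The function~$g$ is computable in linear space and does not decrease when $\sigma$ is extended. It is unbounded on the prefixes of $(X_1,\ldots,X_m)$ if and only if $\forall a.\ \exists b.\ P(a,(X_1,\ldots,X_m) \upto b)$ holds.

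A \emph{segment} is a word over $\Sigma_m$ whose track~$0$ is in $10^*$. A \emph{pair} is a word~$uu'z$, where $u$ and $u'$ are segments and $z$ is a letter with $1$ on track~$0$. For $1 \le j \le m$, let $L_j$ contain the pairs in which track~$j$ of $u$ is not a proper prefix of track~$j$ of $u'$. Let $L_{m+1}$ contain the pairs with $g(u) < g(u')$, where $g$ ignores track~$0$. We take the tester for $L_1,\ldots,L_{m+1}$.

Let $\chi_j$ be the formula of Lemma~\ref{lem_test}.\ref{it_fut} for $L_j$, and let $\pp{new}$ state that the current letter has $1$ on track~$0$. Define
\[
\kappa_1 = \X(\pp{new} \wedge \G\F\pp{new} \wedge \G\neg\chi_1) \qquad\text{and}\qquad \kappa_j = \X\G\neg\chi_j \quad\text{for } 2 \le j \le m.
\]
The truth value of $\kappa_j$ at $(\main(x),0)$ depends only on $x_0$ and $x_j$. The formula~$\kappa_1$ holds if and only if $x$ is an infinite concatenation of segments of strictly increasing length whose tracks~$1$ are prefixes of one set~$X_1$. Every $X_1 \subseteq \nats$ arises in this way. For any such $x_0$, the formula~$\kappa_j$ holds if and only if the tracks~$j$ of the segments are prefixes of one set~$X_j$, and again every $X_j$ arises. If all $\kappa_j$ hold, then $\X\G\F\chi_{m+1}$ holds if and only if $g$ is unbounded on the prefixes of $(X_1,\ldots,X_m)$.

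Let $\mu_{m+1}$ be $\X\G\F\chi_{m+1}$ for even $m$, and its negation for odd $m$. For $j \le m$, let $\mu_j$ be $\kappa_j \rightarrow \mu_{j+1}$ for odd $j$, and $\kappa_j \wedge \mu_{j+1}$ for even $j$. Set $\mu = \mu_1$. In~(\ref{eq_tracks}), we can move the quantifiers over $x_{j+1},\ldots,x_m$ past $\kappa_j$, which does not depend on them. Each quantifier is then relativized to encodings of sets, and $\mu_{m+1}$ expresses $\Theta$. So, (\ref{eq_tracks}) is equivalent to~(\ref{eq_nf}).
\end{proof}

In a chain, the smallest nontrivial group runs the tester, and each larger group provides one quantifier.

\begin{lemma}
\label{lem_chainlower}
If $\fam$ is a chain of height~$h$, then model-checking $\ckl(\fam)$ is $\Pi^1_h$-hard.
\end{lemma}

\begin{proof}
Let $A_1 \subsetneq \cdots \subsetneq A_h$ be the nontrivial groups, with $1,2 \in A_1$. Apply Lemma~\ref{lem_matrix} to a $\Pi^1_h$ sentence~$\Phi$. For $1 \le r < h$, let $B_r = A_{h-r+1}$ and pick an agent in $A_{h-r+1} \setminus A_{h-r}$. We let this agent observe the tick and the tracks~$0,\ldots,r$, and nothing else. All remaining agents other than $1$ and $2$ are omniscient.

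Then $\sim_{A_1}$ equals $\sim_{\set{1,2}}$, so we can replace $\set{1,2}$ by $A_1$ in $\mu$. Every member of $B_r$ observes the tick and the tracks~$0,\ldots,r$, and one member observes only these. Hence, $(\main(x),0) \sim_{B_r} (\main(x'),n')$ if and only if $n' = 0$ and $x$ and $x'$ agree on the tracks~$0,\ldots,r$. Define $\psi_h = \mu$ and, for $1 \le r < h$,
\[
\psi_r = \begin{cases}
\D_{B_r}(\pp{main} \wedge \psi_{r+1}) & \text{if $r$ is odd,}\\
\C_{B_r}(\pp{main} \rightarrow \psi_{r+1}) & \text{if $r$ is even.}
\end{cases}
\]
By downward induction, $(\main(x),0)$ satisfies $\psi_r$ if and only if $x_0,\ldots,x_r$ satisfy the part of~(\ref{eq_tracks}) that follows the quantifier over $x_r$. Indeed, the operator in $\psi_r$ quantifies over all tracks after $r$, and among these, $\psi_{r+1}$ depends only on track~$r+1$. Thus, the system satisfies $\pp{main} \rightarrow \psi_1$ if and only if $\Phi$ is true.
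\end{proof}

Two incomparable groups can take turns indefinitely. We only have to keep the traces used for quantification out of the components in which the tests take place. An agent outside of the testing group provides this separation.

\begin{lemma}
\label{lem_fork}
If $\fam$ is forked, then truth in second-order arithmetic reduces to model-checking $\ckl(\fam)$.
\end{lemma}

\begin{proof}
Let $A,B \in \fam$ be incomparable, with $A$ nontrivial. Name the agents so that $1 \in A \setminus B$, $2 \in A \setminus \set{1}$, and $3 \in B \setminus A$. Agent~$2$ may or may not be in $B$. Write the given sentence as a $\Pi^1_m$ sentence~$\Phi$ with $m \ge 2$, and apply Lemma~\ref{lem_matrix}.

We call the part of the tester in mode main \emph{layer}~$m$, and add disjoint copies of it as layers~$1,\ldots,m-1$. Layer~$r$ is marked by a proposition~$\pp{lay}_r$ and has one trace~$\lay_r(x)$ for each $x$, where $\lay_m(x) = \main(x)$. For $1 \le r < m$, \emph{link}~$r$ joins the layers~$r$ and $r+1$. If $m-r$ is odd, its \emph{owner} is agent~$3$ and we set $B_r = B$. Otherwise, its owner is agent~$1$ and we set $B_r = A$. There are three kinds of observations, which we take to be pairwise distinct:
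\begin{itemize}
\item On the layers~$r$ and $r+1$, the owner of link~$r$ observes the number~$r$, the tick, and the tracks~$0,\ldots,r$.
\item On the tester, the agents~$1$ and $2$ keep their observations.
\item In all other cases, an agent observes the entire vertex.
\end{itemize}
This is well defined, since adjacent links have different owners and the only link at layer~$m$ is owned by agent~$3$. As $3 \notin A$, the $\sim_A$-class of a point of the tester is its original $\sim_{\set{1,2}}$-class. So, $\mu$ keeps its meaning on layer~$m$ when we replace $\set{1,2}$ by $A$.

Now, fix a link~$r$ and consider the points at position~$0$ on the layers~$r$ and $r+1$. The group~$B_r$ contains exactly one of the agents~$1$ and $3$, namely the owner. For every other member, each of these points is related only to itself. This is because such a member either observes the entire vertex, or is agent~$2$ on layer~$m$, which observes $x$ and the absence of the flag. Therefore, the $\sim_{B_r}$-class of $(\lay_r(x),0)$ is
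\[
\set{(\lay_{r'}(x'),0) \mid r' \in \set{r,r+1} \text{ and $x'$ agrees with $x$ on the tracks } 0,\ldots,r}.
\]
Define $\psi_m = \mu$ and, for $1 \le r < m$,
\[
\psi_r = \begin{cases}
\D_{B_r}(\pp{lay}_{r+1} \wedge \psi_{r+1}) & \text{if $r$ is odd,}\\
\C_{B_r}(\pp{lay}_{r+1} \rightarrow \psi_{r+1}) & \text{if $r$ is even.}
\end{cases}
\]
By the same downward induction as in Lemma~\ref{lem_chainlower}, $(\lay_r(x),0)$ satisfies $\psi_r$ if and only if $x_0,\ldots,x_r$ satisfy the part of~(\ref{eq_tracks}) that follows the quantifier over $x_r$. Hence, the system satisfies $\pp{lay}_1 \rightarrow \psi_1$ if and only if $\Phi$ is true.
\end{proof}

\end{document}
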